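\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\nabla_x}

\begin{document}

\title{\LARGE \bf A Short Proof of a Time-Varying Perturbation Bound
for Contractive Systems on $K$-Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oliveira, Honarpisheh, Bozdag and Sznaier showed that trajectories of a
contractive system keep approaching each other exponentially under two
kinds of time-varying perturbation, provided they remain in a
$K$-reachable set. Measured by the logarithmic norm of the Jacobian, the
first kind has an integral that is bounded above, and the second is
locally bounded with upper limit below the contraction rate. In this
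letter, we prove their bound by estimating the length of a polygon whose
vertices follow the flow. The argument needs no differentiability of the
flow, no variational equation and no auxiliary lemma. It gives the same
rates with an explicit overshoot, which is uniform in the initial time
when the integral bound is. An example shows that this proviso cannot be
dropped.
\end{abstract}

\begin{keywords}
Contractivity, incremental stability, logarithmic norms, perturbed
systems.
\end{keywords}

\section{Introduction}

A basic question in robustness analysis is which disturbances a system
can absorb while still forgetting its initial condition. Contraction
theory addresses it through the logarithmic norm of the Jacobian. On a
convex set, a bound on this quantity controls the distance between two
trajectories directly: one averages the Jacobian over the segment joining
them and integrates a scalar inequality. This estimate goes back to
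Dahlquist and Lozinskii; see \cite{dahlquist},
\cite[Sec.~I.10]{hairer} and, for a modern treatment, \cite{davydov}.

On a nonconvex set the segment may leave the region where the Jacobian is
controlled. The usual remedy is to transport a smooth curve by the flow
and follow its tangent vectors \cite{lohmiller,pham}. For logarithmic
norms on $K$-reachable sets this is done in \cite{sontag,russo}. Related
criteria that tolerate periods of expansion appear in \cite{lu} for
switched systems and in \cite{zhou} for Lyapunov functions. Recently,
Oliveira et al.\ \cite[Prop.~1]{oliveira} identified two classes of
perturbations that may destroy contraction but preserve exponential
convergence between trajectories. Their proof, modeled on \cite{sontag},
differentiates the flow with respect to the initial state, applies
Coppel's inequality \cite{coppel} to the variational equation, and bounds
the resulting exponent in a separate lemma.

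In this letter, we prove that proposition with finitely many trajectories
in place of a field of tangent vectors. We inscribe a polygon in the
initial curve and let its vertices move. Its sides may leave the set, but
they are short and their endpoints stay inside, so the estimate for
convex sets holds on each side up to an arbitrarily small error. The
separate lemma is replaced by the inequality $a\le\max\{a,0\}$. The
ingredients are classical: the estimate on one side is that of Dahlquist
and Lozinskii, and passing from local to global contraction along a
finite chain is the device of Edelstein \cite{edelstein}. Our
contribution is the shorter route they give to the result of
\cite{oliveira}.

As an application, we recover the convergence result
\cite[Cor.~1]{oliveira} for bounded, uniformly vanishing perturbations,
on a set invariant for both the nominal and the perturbed dynamics,
without the Alekseev--Gr\"obner formula. We close with an example showing
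that the overshoot can depend on the initial time.

\section{Preliminaries}

Fix a norm $|\cdot|$ on $\mathbb{R}^n$, with induced matrix norm
$\|\cdot\|$, and write $a_+=\max\{a,0\}$. We consider systems
\begin{equation}\label{eq:sys}
\dot x=F(x,t),\qquad x\in\mathbb{R}^n,\quad t\ge0.
\end{equation}
As is standard \cite{russo}, every vector field and its Jacobian $\D F$
are continuous in $(x,t)$. The solution equal to $x_0$ at time $t_0$ is
$\varphi(t;t_0,x_0)$. A set is \emph{forward invariant} if solutions
starting in it exist and remain in it at all later times. We need only
one theorem on differential equations.

\begin{theorem}[{\cite[Chs.~II, V]{hartman}}]\label{thm:cont}
Solutions of \eqref{eq:sys} are unique, and $\varphi$ is continuous in
$(t,t_0,x_0)$ wherever it is defined.
\end{theorem}

\begin{definition}[{\cite{sontag}}]\label{def:reach}
A nonempty set $G\subseteq\mathbb{R}^n$ is \emph{$K$-reachable} if any
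$x_0,z_0\in G$ are the endpoints of a $C^1$ curve $\gamma:[0,1]\to G$
with $|\gamma'|\le K|x_0-z_0|$.
\end{definition}

\begin{definition}\label{def:ies}
System \eqref{eq:sys} is \emph{incrementally exponentially stable} (IES)
from time $t_0$ on a forward-invariant set $G$ if there are
$M,\lambda>0$ such that
\begin{equation}\label{eq:ies}
|\varphi(t;t_0,x_0)-\varphi(t;t_0,z_0)|
\le Me^{-\lambda(t-t_0)}|x_0-z_0|
\end{equation}
for all $x_0,z_0\in G$ and $t\ge t_0$. It is \emph{uniformly IES} if one
overshoot $M$ and one rate $\lambda$ serve for all $t_0\ge0$.
\end{definition}

\subsection{Contraction Theory}

\begin{definition}
The \emph{logarithmic norm} $\mu(A)$ of a square matrix $A$ is defined by
\begin{equation}\label{eq:mu}
\|I+sA\|=1+s\mu(A)+o(s),\qquad s\downarrow0.
\end{equation}
A vector field $f$ is \emph{infinitesimally contracting} on $G$ with rate
$c>0$ if $\mu(\D f(x,t))\le-c$ for all $x\in G$ and $t\ge0$.
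\end{definition}

The triangle inequality gives $\mu(A+B)\le\mu(A)+\mu(B)$ and
$|\mu(A)-\mu(B)|\le\|A-B\|$.

\section{Robustness Via Polygons}

We now perturb a contracting vector field $f$ by two terms:
\begin{equation}\label{eq:pert}
\dot x=F(x,t):=f(x,t)+g(x,t)+h(x,t).
\end{equation}
Their effect on a set $G$ is measured by
\[
\zeta(t)=\sup_{x\in G}\mu(\D g(x,t)),\quad
\xi(t)=\sup_{x\in G}\mu(\D h(x,t)).
\]
As suprema of continuous functions, $\zeta$ and $\xi$ are measurable and
locally bounded below. The hypotheses that follow therefore make them
locally integrable on $[t_0,\infty)$.

\subsection{Time-Varying Perturbations}

The main result is \cite[Prop.~1]{oliveira}, with its constants made
explicit.

\begin{proposition}\label{prop:main}
Let $f$ be infinitesimally contracting with rate $c$ on a $K$-reachable
set $G$ that is forward invariant for \eqref{eq:pert}. Let $t_0\ge0$, and
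assume that
\begin{equation}\label{eq:zeta}
\eta(t_0):=\sup_{t\ge t_0}\int_{t_0}^t\zeta(s)\,ds<\infty
\end{equation}
and that, for some $\delta\in(0,c)$,
\begin{equation}\label{eq:xi}
\xi\text{ is locally bounded},\quad
\limsup_{t\to\infty}\xi(t)\le c-\delta.
\end{equation}
Then \eqref{eq:pert} is IES on $G$ from time $t_0$, with any rate
$\lambda\in(0,\delta)$ and overshoot $M=Ke^{\eta(t_0)+C_\lambda}$, where
\[
C_\lambda:=\int_0^\infty\bigl(\xi(s)-c+\lambda\bigr)_+\,ds<\infty.
\]
In particular, it is uniformly IES if $\sup_{t_0\ge0}\eta(t_0)<\infty$.
\end{proposition}

\begin{proof}
By subadditivity, $\mu(\D F)\le m:=-c+\zeta+\xi$ on $G$. Fix $T>t_0$ and
$\epsilon>0$, and join $x_0,z_0\in G$ by a curve $\gamma$ as in
Definition~\ref{def:reach}. Consider the polygon with vertices
$y_i(t)=\varphi(t;t_0,\gamma(i/N))\in G$, $0\le i\le N$, sides
$d_i=y_i-y_{i-1}$, and length
\[
V(t)=\sum_{i=1}^N|d_i(t)|.
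\]

The map $(t,r)\mapsto\varphi(t;t_0,\gamma(r))$ is continuous on the
compact set $[t_0,T]\times[0,1]$. Hence, for $t\in[t_0,T]$, all these
polygons lie in one closed ball $B$, and their sides tend to zero
uniformly as $N\to\infty$. Put $J_i=\D F(y_i,t)$. Since $\D F$ is
uniformly continuous on $B\times[t_0,T]$, we can fix $N$ so that
\begin{equation}\label{eq:side}
\dot d_i-J_id_i
=\int_0^1\bigl[\D F(y_i-\theta d_i,t)-J_i\bigr]d_i\,d\theta
\end{equation}
has norm at most $\epsilon|d_i|$ for all $i$ and all $t\in[t_0,T]$. Thus,
as $s\downarrow0$,
\begin{equation}\label{eq:step}
|d_i(t+s)|\le\bigl(\|I+sJ_i(t)\|+s\epsilon\bigr)|d_i(t)|+o(s).
\end{equation}
Sum over $i$, and use \eqref{eq:mu} and $\mu(J_i)\le m$. The Lipschitz
function $V$ then satisfies $\dot V\le(m+\epsilon)V$ almost everywhere,
so $V(t)\exp(-\int_{t_0}^t(m+\epsilon))$ is nonincreasing on $[t_0,T]$.
Now $V(t_0)\le K|x_0-z_0|$ and $V(T)\ge|y_N(T)-y_0(T)|$. As $\epsilon$ is
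arbitrary,
\begin{multline}\label{eq:key}
|\varphi(T;t_0,x_0)-\varphi(T;t_0,z_0)|\\
\le K\exp\Bigl(\int_{t_0}^Tm(s)\,ds\Bigr)|x_0-z_0|.
\end{multline}

Finally, $C_\lambda$ is finite because, by \eqref{eq:xi}, its integrand
is locally bounded and eventually zero. Integrating
\begin{equation}\label{eq:plus}
m\le-\lambda+\zeta+(\xi-c+\lambda)_+
\end{equation}
bounds the exponent in \eqref{eq:key} by
$-\lambda(T-t_0)+\eta(t_0)+C_\lambda$.
\end{proof}

\begin{remark}
The two estimates above are already present inside the theorems that the
variational proof quotes. The usual proof that the flow is differentiable
starts from Theorem~\ref{thm:cont} and the remainder bound
\eqref{eq:side}, and the proof of Coppel's inequality rests on
\eqref{eq:step} with $\epsilon=0$. Feeding the first directly into the
second removes the steps between them: solving the variational equation,
showing by a further Gr\"onwall argument that difference quotients
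converge to its solution, and checking that this solution can be
integrated along the curve. In addition, \eqref{eq:plus} does the work of
\cite[Lem.~1]{oliveira}, with no splitting of the time axis.
\end{remark}

\begin{remark}
The derivative of $\gamma$ was used only to bound $V(t_0)$. The same
proof therefore applies whenever any $x_0,z_0\in G$ are joined in $G$ by
a continuous curve of length at most $K|x_0-z_0|$.
\end{remark}

\subsection{Vanishing Perturbations}

Subdividing time instead of the curve gives \cite[Cor.~1]{oliveira},
again without differentiating the flow. The telescoping argument is known
in numerical analysis as Lady Windermere's fan \cite{hairer}.

\begin{corollary}\label{cor}
Let $f$ be infinitesimally contracting with rate $c$ on a $K$-reachable
set $G$ that is forward invariant for both $f$ and $f+p$. Suppose that
$\sup_{x\in G}|p(x,t)|$ is bounded and tends to zero as $t\to\infty$.
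Then $|x(t)-z(t)|\to0$ for all solutions of $\dot x=f(x,t)+p(x,t)$ and
$\dot z=f(z,t)$ that start in $G$ at time $t_0$. If, in addition,
\eqref{eq:zeta} holds with $g=p$ or \eqref{eq:xi} holds with $h=p$, the
perturbed system is IES on $G$ from time $t_0$.
\end{corollary}

\begin{proof}
The last claim is Proposition~\ref{prop:main} with one perturbation equal
to zero. For the first, let $\psi$ be the flow of $f$ and fix $T>t_0$. By
\eqref{eq:key} with $g=h=0$, the map $\psi(T;\tau,\cdot)$ has Lipschitz
constant $Ke^{-c(T-\tau)}$ on $G$.

Put $\Delta=(T-t_0)/N$, $\tau_j=t_0+j\Delta$ and
$q_j=\psi(T;\tau_j,x(\tau_j))$. The points $q_j$ and $q_{j-1}$ are the
images under $\psi(T;\tau_j,\cdot)$ of $x(\tau_j)$ and
$\psi(\tau_j;\tau_{j-1},x(\tau_{j-1}))$. These lie in $G$ and differ by
$\int_{\tau_{j-1}}^{\tau_j}R(s,\tau_{j-1})\,ds$, where
\[
R(s,\tau)=\dot x(s)-f\bigl(\psi(s;\tau,x(\tau)),s\bigr).
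\]
By Theorem~\ref{thm:cont}, $R$ is uniformly continuous for
$t_0\le\tau\le s\le T$, and $R(\tau,\tau)=p(x(\tau),\tau)$. Hence
\[
|q_j-q_{j-1}|\le
Ke^{-c(T-\tau_j)}\bigl(|p(x(\tau_j),\tau_j)|+o(1)\bigr)\Delta
\]
as $N\to\infty$, uniformly in $j$. Since $q_N=x(T)$ and
$q_0=\psi(T;t_0,x(t_0))$, summing and passing to the limit gives
\begin{multline*}
|x(T)-z(T)|\le Ke^{-c(T-t_0)}|x(t_0)-z(t_0)|\\
+K\int_0^{T-t_0}e^{-cu}\,|p(x(T-u),T-u)|\,du.
\end{multline*}
The right side tends to zero as $T\to\infty$, by dominated convergence.
\end{proof}

\subsection{Example}

The statement in \cite{oliveira} ends by calling the perturbed system
IES, without recording how the constants depend on $t_0$. If
\eqref{eq:zeta} is read as a bound uniform in $t_0$,
Proposition~\ref{prop:main} gives a uniform overshoot. If it is assumed
for each $t_0$ separately, a uniform overshoot need not exist. To see
this, we adapt a classical type of example \cite[Sec.~4.5]{khalil}. On
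$G=\mathbb{R}$, take $f=-x$, $h=0$ and $g=\zeta(t)x$, where
\[
\zeta(t)=-\frac{d}{dt}\bigl(t\sin^2t\bigr).
\]
The hypotheses hold at every $t_0$, with $K=c=1$, $\delta=1/2$ and
$\eta(t_0)=t_0\sin^2t_0$. The solutions are
\[
\varphi(t;t_0,x_0)=x_0\,e^{-(t-t_0)-t\sin^2t+t_0\sin^2t_0}.
\]
Between $t_0=k\pi+\pi/2$ and $t=(k+1)\pi$, distances are multiplied by
$e^{k\pi}$, which is unbounded over $k\in\mathbb{N}$. The system is
therefore IES from every initial time, but not uniformly IES.

\section{Conclusion}

We proved the perturbation bound of \cite{oliveira} on forward-invariant
$K$-reachable sets from one differential inequality for the length of a
polygon, using only continuity of the flow. The proof keeps every rate
$\lambda<\delta$, gives an explicit overshoot, and traces the dependence
on the initial time to the single quantity $\eta(t_0)$.

\begin{thebibliography}{99}

\bibitem{dahlquist}
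G.~Dahlquist, ``Stability and error bounds in the numerical integration
of ordinary differential equations,'' \emph{Kungl. Tekn. H\"ogsk. Handl.
Stockholm}, no.~130, 1959.

\bibitem{hairer}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary
Differential Equations I: Nonstiff Problems}, 2nd~ed. Springer, 1993.

\bibitem{davydov}
A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction
theory for robust nonlinear stability,'' \emph{IEEE Trans. Autom.
Control}, vol.~67, no.~12, 2022, arXiv:2103.12263.

\bibitem{lohmiller}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for
non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696,
1998.

\bibitem{pham}
Q.-C. Pham, ``An elementary proof of the contraction theorem,'' notes,
LPPA, Coll\`ege de France, 2007.

\bibitem{sontag}
E.~D. Sontag, ``Contractive systems with inputs,'' in \emph{Perspectives
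in Mathematical System Theory, Control, and Signal Processing}. Springer,
2010, pp.~217--228.

\bibitem{russo}
G.~Russo, M.~di~Bernardo, and E.~D. Sontag, ``Global entrainment of
transcriptional systems to periodic inputs,'' \emph{PLoS Comput. Biol.},
vol.~6, no.~4, e1000739, 2010, arXiv:0907.0017.

\bibitem{lu}
W.~Lu and M.~di~Bernardo, ``Contraction and incremental stability of
switched Carath\'eodory systems using multiple norms,''
\emph{Automatica}, vol.~70, pp.~1--8, 2016.

\bibitem{zhou}
B.~Zhou, ``Stability analysis of nonlinear time-varying systems by
Lyapunov functions with indefinite derivatives,'' arXiv:1512.02302, 2015.

\bibitem{oliveira}
A.~Oliveira, A.~Honarpisheh, M.~Bozdag, and M.~Sznaier, ``Time-varying
perturbations of contractive systems with an application to safe
stabilization,'' arXiv:2606.09035, 2026.

\bibitem{coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential
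Equations}. D.~C. Heath, 1965.

\bibitem{edelstein}
M.~Edelstein, ``An extension of Banach's contraction principle,''
\emph{Proc. Amer. Math. Soc.}, vol.~12, pp.~7--10, 1961.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
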